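# Converse limit theorems for the Nelson-Aalen tail index estimator under random censorship

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nelson-Aalen version of Hill's estimator is known to be asymptotically normal when the censored and the censoring tails both vary regularly and more than half of the extreme observations are uncensored. We prove that all three hypotheses are necessary. For arbitrary continuous distributions, the existence of any limit law at rate $\sqrt k$, along a single regular sequence $k$, forces the three of them, and the limit is then normal. We also characterize the pairs of distributions for which the estimator is $\sqrt k$-consistent, and those for which it is consistent along all intermediate sequences. Mason's theorem, that convergence of Hill's estimator along one sequence implies regular variation, fails under censoring. For $k=[n^\lambda]$ it is restored when the error is $o_{\mathbf p}(1/\log k)$, and this order is sharp.

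## 1. Introduction

Consider independent positive random variables $X$ and $Y$ with continuous distribution functions $F$ and $G$. We observe $n$ independent copies $(Z_i,\delta_i)$ of $Z:=\min(X,Y)$ and $\delta:=\mathbf 1\{X\le Y\}$. The distribution function $H$ of $Z$ satisfies $\overline H=\overline F\,\overline G$, where $\overline F:=1-F$. Write $Z_{1:n}<\dots<Z_{n:n}$ for the ordered observations and $\delta_{[i:n]}$ for the indicator attached to $Z_{i:n}$. An integer sequence $k=k_n$ is *intermediate* if $k\to\infty$ and $k/n\to0$. The class of functions regularly varying at infinity with index $r$ is denoted by $RV_r$.

Let $F_n$ be the Nelson-Aalen estimator of $F$, set equal to $1$ beyond $Z_{n:n}$. Brahimi, Meraghni and Necir (2015) introduced the tail product-limit process
$$D_n(x):=\sqrt k\left(\frac{\overline F_n(xZ_{n-k:n})}{\overline F_n(Z_{n-k:n})}-x^{-1/\gamma_1}\right)$$
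and the estimator
$$\widehat\gamma_1:=\int_1^\infty\frac{\overline F_n(xZ_{n-k:n})}{\overline F_n(Z_{n-k:n})}\frac{dx}{x}=\sum_{i=1}^kw_i\log\frac{Z_{n-i+1:n}}{Z_{n-i:n}},\qquad w_i:=\prod_{j=i+1}^ke^{-\delta_{[n-j+1:n]}/j}.\tag{1.1}$$
They worked under the hypotheses
$$\overline F\in RV_{-1/\gamma_1},\qquad\overline G\in RV_{-1/\gamma_2},\qquad p:=\frac{\gamma_2}{\gamma_1+\gamma_2}>\frac12.\tag{1.2}$$
Their Theorem 3.1 states that $\widehat\gamma_1$ is then consistent. With a second-order condition on $F$ alone, it is asymptotically normal at rate $\sqrt k$, with variance $p\gamma_1^2/(2p-1)$. Replacing $e^{-\delta/j}$ by $1-\delta/j$ in (1.1) gives one of the two Kaplan-Meier estimators of Worms and Worms (2014). All our results hold for that estimator too.

Later work has concentrated on sufficient conditions. Beirlant, Worms and Worms (2019) proved asymptotic normality for a family containing the Kaplan-Meier version of (1.1). Bladt and Rodionov (2023) treated general extreme Kaplan-Meier integrals, and suggested in their Remark 3.3 that consistency may hold under weaker assumptions. Bladt and Øhlenschlæger (2024) obtained functional limit theorems. Necir, Guesmia and Meraghni (2026) modified the estimator so as to cover every $p\in(0,1)$. In the heavy-tailed case, all these papers take the regular variation of both tails as given, as did Einmahl, Fils-Villetard and Guillou (2008).

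For complete data, the opposite direction is classical. Mason (1982) showed that if the estimator of Hill (1975) tends in probability to $c\in(0,\infty)$, then $\overline F\in RV_{-1/c}$. One intermediate sequence with $k_{n+1}/k_n\to1$ is enough (de Haan and Ferreira, 2006, Theorem 3.2.4). Geluk et al. (1997) related asymptotic normality to second-order regular variation, and Csörgő and Viharos (1995) showed that it can fail for a regularly varying tail. We know of no converse theorem under censoring.

We therefore ask what the behavior of $\widehat\gamma_1$ implies about $F$ and $G$ when nothing but continuity is assumed. Since the estimator is designed to eliminate $G$, one might expect the regular variation of $\overline G$ to be only a convenience. It turns out to be a consequence of the central limit theorem.

Section 2 contains this result and the characterization of $\sqrt k$-consistency. Section 3 deals with consistency, and Section 4 gives examples. The theorems are proved in Section 5, with the help of four lemmas placed in the Appendix.

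## 2. Main results

Throughout, $c\in(0,\infty)$ is a given number. We call an intermediate sequence *regular* if $k_{n+1}-k_n=o(\sqrt{k_n})$. Every intermediate sequence with bounded increments is regular.

**Theorem 2.1.** *The following assertions are equivalent.*

*(a) For some regular sequence $k$, $\sqrt k(\widehat\gamma_1-c)$ converges in distribution.*

*(b) $\overline F\in RV_{-1/c}$, and $\overline G\in RV_{-b}$ for some $0\le b<1/c$.*

*Every limit law in (a) is normal, with variance $c^2/(1-bc)$.*

**Remark 2.1.** Assertion (b) is (1.2) with $\gamma_1=c$ and $\gamma_2=1/b$, the value $\gamma_2=\infty$ (that is, $p=1$) being allowed. Moreover $c^2/(1-bc)=p\gamma_1^2/(2p-1)$. If $D_n$ converges weakly in $L^1([1,\infty),dx/x)$ along a regular sequence, then (a) holds with $c=\gamma_1$. Hence (b) is also necessary for such a limit theorem for the process.

To state the next result, let $\beta$ be the infimum of those $b\ge0$ for which
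$$\inf_{x\ge1,\ z\ge1}x^b\,\overline G(zx)/\overline G(z)>0.$$
We put $\beta=\infty$ if there is no such $b$, or if $\overline G$ vanishes somewhere. This is the upper Matuszewska index of $1/\overline G$ (Bingham, Goldie and Teugels, 1987, Chapter 2). It equals $b$ when $\overline G\in RV_{-b}$. It is finite exactly when $\overline G$ is of dominated variation, that is, when $\liminf_{z\to\infty}\overline G(2z)/\overline G(z)>0$. We also set
$$e_F(z):=\int_1^\infty\frac{\overline F(zx)}{\overline F(z)}\frac{dx}x,\qquad\widehat v:=k\sum_{i=1}^k\delta_{[n-i+1:n]}\frac{w_i^2}{i^2}.$$

**Theorem 2.2.** *There is a regular sequence $k$ with $\sqrt k(\widehat\gamma_1-c)=O_{\mathbf p}(1)$ if and only if $\overline F\in RV_{-1/c}$ and $\beta<1/c$. In that case, for every intermediate sequence,*
$$\sqrt{k/\widehat v}\,\big(\widehat\gamma_1-e_F(Z_{n-k:n})\big)\overset{\mathcal D}{\to}\mathcal N(0,c^2).\tag{2.1}$$

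**Remark 2.2.** The studentized statistic (2.1) is thus asymptotically normal whenever the rate $\sqrt k$ is attainable along a regular sequence, even if $\overline G$ is not regularly varying. Its centering function depends on $F$ only.

## 3. Consistency of the tail index estimator

**Theorem 3.1.** *We have $\widehat\gamma_1\overset{\mathbf p}{\to}c$ for every intermediate sequence if and only if $\overline F\in RV_{-1/c}$ and $\overline G$ is of dominated variation.*

In contrast with Mason's theorem, convergence along one sequence is not enough. It becomes enough if it is not too slow.

**Theorem 3.2.** *Either of the following conditions implies that $\overline F\in RV_{-1/c}$.*

*(a) For some regular $k$ and some $\epsilon>0$, $\widehat\gamma_1-c=O_{\mathbf p}((\log k)^{-1-\epsilon})$.*

*(b) For $k=[n^\lambda]$ with some $0<\lambda<1$, $\widehat\gamma_1-c=o_{\mathbf p}(1/\log k)$.*

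*For no $\lambda$ can $o_{\mathbf p}$ be replaced by $O_{\mathbf p}$ in (b).*

**Remark 3.1.** The integral (1.1) is the quantity that Brahimi et al. (2015) define and use in their proofs. Their closed formula, like the other estimator of Worms and Worms (2014), leaves out the terminal mass of $F_n$. Our converses are proved for (1.1) and its Kaplan-Meier version. We do not claim them for those variants.

## 4. Examples

**Example 4.1 (false limits).** Let $\overline F(x)=1/x$ and $\overline G(x)=xe^{1-x}$ for $x\ge1$. The tail index of $F$ is $1$. Yet for $k=[n^\lambda]$,
$$\widehat\gamma_1=\lambda+O_{\mathbf p}(1/\log k).\tag{4.1}$$
The estimator converges to the exponent chosen by the statistician. If instead $\overline F(x)=1/(1+\log x)$ and $\overline G(x)=(1+\log x)e^{1-x}$, then $\widehat\gamma_1\overset{\mathbf p}{\to}-\log(1-\lambda)$, although $F$ is not of Pareto type. Both claims are checked in Section 5.2.

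**Example 4.2 (the three classes differ).** Let $\overline F(x)=1/x$ and $\overline G(x)=\exp\{-b(\log x+\sin\log x)\}$ for $x\ge1$, with $b>0$. Then $\beta=b$ and $\overline G$ is not regularly varying. The estimator is consistent for every intermediate sequence. If $b\ge1$, no regular sequence gives the rate $\sqrt k$. If $b<1$, then $\sqrt{k/\widehat v}\,(\widehat\gamma_1-1)$ is asymptotically standard normal for every intermediate sequence, while $\sqrt k(\widehat\gamma_1-1)$ has a limit law along no regular one.

## 5. Proofs

We work on the exponential scale. For $s>0$, put
$$Q(s):=\log H^{\leftarrow}(1-e^{-s}),\qquad\Pi(s):=-\log\overline F(e^{Q(s)}),$$
where $H^\leftarrow$ is the left-continuous inverse of $H$. Both $\Pi(s)$ and $s-\Pi(s)=-\log\overline G(e^{Q(s)})$ are nondecreasing, so $\Pi$ is $1$-Lipschitz.

The variables $\xi_i:=-\log\overline H(Z_i)$ are standard exponential. Almost surely $\log Z_i=Q(\xi_i)$, and no $\xi_i$ is a jump point of $Q$. From
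$$\mathbf P(s<\xi_1\le t,\ \delta_1=1)=\int_{e^{Q(s)}}^{e^{Q(t)}}\overline G\,dF$$
we get $\mathbf P(\delta_1=1\mid\xi_1=s)=\Pi'(s)$ almost everywhere. Let
$$R(s):=\#\{i:\xi_i\ge s\},\qquad N(s):=\#\{i:\xi_i\le s,\ \delta_i=1\}.$$
Then $M:=N-\int_0^\cdot R\,d\Pi$ is a martingale with predictable variation $\int_0^\cdot R\,d\Pi$. For this fact and for Lenglart's inequality, see Shorack and Wellner (1986, Chapter 7 and Appendix B).

Set $A:=\xi_{n-k:n}$, $B:=\xi_{n:n}$ and $a_n:=\log(n/k)$. For intermediate $k$,
$$\sqrt k(A-a_n)\overset{\mathcal D}{\to}\mathcal N(0,1),\qquad B-\log n=O_{\mathbf p}(1).\tag{5.1}$$
Let $\theta(j):=1-e^{-1/j}$, or $\theta(j):=1/j$ for the Kaplan-Meier version. In both cases $0\le1-j\theta(j)\le1/j$. For $s\le t$, define
$$S(s,t):=e^{\Pi(s)-\Pi(t)},\qquad\widehat S(s,t):=\prod_{s<\xi_i<t}\{1-\delta_i\theta(R(\xi_i))\}.$$
With $\mu(dt):=e^{-\Pi(t)}dQ(t)$, put
$$m(s,t):=e^{\Pi(s)}\mu[s,t),\qquad m(s):=m(s,\infty),\qquad\widehat m(s):=\int_{[s,B)}\widehat S(s,t)\,dQ(t).$$
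The measure $dQ$ is the image of $dz/z$ under $z\mapsto-\log\overline H(z)$. Hence $\widehat\gamma_1=\widehat m(A)$, and $m(s)=e_F(e^{Q(s)})$ when $Q$ is unbounded. Note that
$$m(s)=m(s,t)+S(s,t)m(t).\tag{5.2}$$
Finally, let
$$p_*:=\sup\Big\{r\ge0:\ \inf_{s\le t}\big(\Pi(t)-\Pi(s)-r(t-s)\big)>-\infty\Big\}.$$

Lemma 6.2 translates the conditions on $F$ and $G$ into conditions on $m$ and $\Pi$. We begin with the theorems of Section 3, since Theorem 3.2 is needed for those of Section 2.

### 5.1. Proof of Theorem 3.1

If $\overline F\in RV_{-1/c}$ and $\beta<\infty$, then $m(s)\to c$ and $p_*>0$ by Lemma 6.2. Hence every intermediate sequence satisfies
$$\Pi(\log n)-\Pi(a_n)\to\infty,\tag{5.3}$$
and Lemma 6.3 gives consistency.

Conversely, assume consistency for every intermediate sequence. Let $u_j\to\infty$ and $\ell_j\to\infty$, and put $n_j:=[\,[e^{\ell_j}]e^{u_j}]$. Pass to a subsequence along which $n_j$ increases strictly. Take $k_{n_j}:=[e^{\ell_j}]$, and $k_n:=[\sqrt n]$ for the other $n$. This sequence is intermediate, and
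$$u_j-a_{n_j}=O(1/n_j),\qquad u_j+\ell_j-\log n_j\to0.$$
Lemma 6.4(ii) gives $m(u_j,u_j+\ell_j)\to c$ along the subsequence. Therefore $m(u,u+\ell)\to c$ as $\min(u,\ell)\to\infty$.

Letting $\ell\to\infty$ first shows that $m(u)\to c$. By (5.2), there is then an $\ell$ such that $S(u,u+\ell)\le1/2$ for all large $u$. Thus $p_*>0$, and Lemma 6.2 concludes the proof. $\square$

### 5.2. Proof of Theorem 3.2

In both cases $k$ is regular and $\widehat\gamma_1-c=O_{\mathbf p}(\epsilon_n)$, with $\epsilon_n=(\log k)^{-1-\epsilon}$ in case (a) and some $\epsilon_n=o(1/\log n)$ in case (b). For integer $j$, put
$$n_j:=[e^j],\qquad\alpha_j:=a_{n_j},\qquad\ell_j:=j-\alpha_j=\log k_{n_j}+o(1).$$
The two parts of Lemma 6.4 give a constant $C$ such that, for all large $j$,
$$\mu[j,j+1)\le C\epsilon_{n_j}\,\mu[\alpha_j,j).\tag{5.4}$$
We use these inequalities, for all larger sample sizes at once, to bound the part of the tail that a given sample does not reach.

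For large $a$, let $n(a):=\max\{n:a_n\le a\}$. Regularity gives $a_{n+1}-a_n=o(k^{-1/2})$, so that
$$a-a_{n(a)}=o\big(k_{n(a)}^{-1/2}\big)\quad\text{as }a\to\infty.\tag{5.5}$$
Let $J$ be the least integer with $n_J>n(a)$. Then $J=\log n(a)+O(1)$, and Lemma 6.4(ii) gives $m(a,J)\to c$. Moreover $\alpha_j>a$ for all $j\ge J$. Summing (5.4), we get for every integer $J'>J$
$$\mu[J,J')\le C\eta(a)\,\mu[a,J'),\qquad\eta(a):=\sup_s\sum_{j\ge J}\epsilon_{n_j}\mathbf 1\{\alpha_j\le s<j\}.$$

We claim that $\eta(a)\to0$. In case (a), let $\ell_*:=\inf_{j\ge J}\ell_j$, which tends to infinity. The indices in the sum satisfy $\ell_j\ge\max(\ell_*,j-s)$, so $\eta(a)=O(\ell_*^{-\epsilon})$. In case (b), $\alpha_j\sim(1-\lambda)j$. The indices then lie in $(s,2s/(1-\lambda)]$, while $\epsilon_{n_j}=o(1/j)$. This proves the claim.

Since $\mu[J,J')$ is finite, we obtain $\mu[J,J')\le2C\eta(a)\mu[a,J)$ for large $a$. Letting $J'\to\infty$ gives $m(a)\sim m(a,J)\to c$. By Lemma 6.2, $\overline F\in RV_{-1/c}$. For later use, note that (5.3) now follows from (5.2) and Lemma 6.4(ii).

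It remains to check Example 4.1. For both pairs there, $Q(s)=\log(1+s)$. In the notation of Lemma 6.1,
$$|\widehat\gamma_1-m(A,B)|\le\frac{e^{\rho(B)}}{1+A}\int_0^B\rho(t)\,dt=O_{\mathbf p}(1/\log n).$$
For the first pair, $\Pi=Q$ and $m(A,B)=(B-A)/(1+B)$, so (5.1) gives (4.1). For the second, $S(A,B)\overset{\mathbf p}{\to}1$ and $Q(B)-Q(A)\overset{\mathbf p}{\to}-\log(1-\lambda)$. $\square$

### 5.3. Proof of Theorem 2.2

#### 5.3.1. A linear representation

Assume that $m(s)\to c$ and that (5.3) holds. We use a martingale expansion of the kind that Gill (1983) applied to the mean lifetime. For $A<w\le B$, let
$$\Gamma(w):=\int_{[A,w)}\widehat S(A,t)\,dQ(t)+\widehat S(A,w)m(w).$$
We have $dm=m\,d\Pi-dQ$, and $m$ and $N$ almost surely have no common jump. The product rule gives, with $\widehat S=\widehat S(A,\cdot)$,
$$\Gamma(w)-m(A)=-\int_{(A,w)}\widehat S\,m\,\theta(R)\,dM+\int_A^w\widehat S\,m\,\{1-R\theta(R)\}\,d\Pi.\tag{5.6}$$

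Fix $T>0$ and put $W:=A+T$, so that $\mathbf P(W<B)\to1$. Let
$$\Pi_a(y):=\Pi(a+y)-\Pi(a),\qquad h_a(y):=e^{y-\Pi_a(y)},\qquad\phi(s):=e^{s-2\Pi(s)},$$
$$V(a,T):=\int_0^Te^{y-2\Pi_a(y)}d\Pi_a(y)=\frac1{\phi(a)}\int_a^{a+T}\phi\,d\Pi,\qquad L(a,T):=\int_0^Th_a\,d\Pi_a.$$
For fixed $T$, the functions $V$ and $L$ are bounded and Lipschitz in $a$.

Given $A$, the $k$ observations above $A$, taken in random order, are independent and identically distributed. Write them as $(A+y_i,\delta_i')$, where $y_i$ is standard exponential, and define
$$f_T(y,\delta):=\delta\,h_A(y)\mathbf 1\{y\le T\}-L(A,y\wedge T).$$
This is the integral of $h_A$ against the martingale of one observation. Given $A$, it is centered and bounded by a constant depending only on $T$. The conditional covariance of $f_T$ and $f_{T'}$ is $V(A,T\wedge T')$.

By Lemma 6.1 and the Glivenko-Cantelli theorem,
$$\sup_{A<t\le W}\big|k\,\widehat S(A,t)m(t)\theta(R(t))-c\,h_A(t-A)\big|\overset{\mathbf p}{\to}0.$$
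The predictable variation of $M$ on $(A,W]$ is at most $kT$, and the last term of (5.6) is $O_{\mathbf p}(1/k)$ at $w=W$. Lenglart's inequality yields
$$\sqrt k\{\Gamma(W)-m(A)\}=-\frac c{\sqrt k}\sum_{i=1}^kf_T(y_i,\delta_i')+o_{\mathbf p}(1).\tag{5.7}$$

Next, $\widehat\gamma_1=\Gamma(W)+\widehat S(A,W)\{\widehat m(W)-m(W)\}$. Lemmas 6.1 and 6.3 give $\widehat S(A,W)-S(A,W)=O_{\mathbf p}(k^{-1/2})$ and $\widehat m(W)-m(W)=o_{\mathbf p}(1)$. Hence
$$\sqrt k\{\widehat\gamma_1-m(A)\}=-\frac c{\sqrt k}\sum_{i=1}^kf_T(y_i,\delta_i')+\sqrt k\,S(A,W)\{\widehat m(W)-m(W)\}+o_{\mathbf p}(1).\tag{5.8}$$

#### 5.3.2. Sufficiency

Let $\overline F\in RV_{-1/c}$ and $\beta<1/c$. By Lemma 6.2, $m(s)\to c$ and $p_*>1/2$, so (5.3) holds for every intermediate $k$. Fix $r\in(1/2,p_*)$.

As $T\to\infty$, $V(a,T)$ converges to $V(a):=V(a,\infty)$ uniformly in $a$. Thus $V(a)$ is bounded and uniformly continuous. Since $y\ge\Pi_a(y)$, we also have $V(a)\ge\int_0^\infty e^{-\Pi_a}d\Pi_a=1$.

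By Lemma 6.1 and (5.1), if $K$ is large, the following bounds hold with probability close to one, uniformly in large $n$:
$$|B-A-\log k|\le K,\qquad\widehat S(A,t)\le Ke^{-r(t-A)},\qquad R(t)\ge\frac{k\,e^{-(t-A)}}K\quad(A<t\le B).$$
Consequently $\widehat\gamma_1-\Gamma(B)=-\widehat S(A,B)m(B)$ is $O_{\mathbf p}(k^{-r})$. So are the last term of (5.6) at $w=B$ and the jump of the stochastic integral at $B$. On the same event,
$$k\int_W^B\frac{\widehat S^2}R\,d\Pi\le K^3\int_T^\infty e^{(1-2r)y}dy.\tag{5.9}$$
Lenglart's inequality now shows that, for every $\epsilon>0$,
$$\lim_{T\to\infty}\limsup_{n\to\infty}\mathbf P\big(\sqrt k|\widehat\gamma_1-\Gamma(W)|>\epsilon\big)=0.$$
Apply the central limit theorem to the bounded summands in (5.7), conditionally on $A$, and let $T\to\infty$. For every real $\tau$, we obtain
$$\mathbf E\Big[e^{i\tau\sqrt k\{\widehat\gamma_1-m(A)\}}\,\Big|\,A\Big]-e^{-\tau^2c^2V(a_n)/2}\overset{\mathbf p}{\to}0.\tag{5.10}$$

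Now $\widehat v=k\int_{(A,B]}\widehat S^2R^{-2}dN$. The part of this integral over $(A,W]$ equals
$$\frac1k\sum_{i=1}^k\delta_i'\,h_A(y_i)^2\mathbf 1\{y_i\le T\}+o_{\mathbf p}(1)=V(a_n,T)+o_{\mathbf p}(1).$$
The compensator of the remaining part is bounded in (5.9). Hence $\widehat v-V(a_n)\overset{\mathbf p}{\to}0$, and (2.1) follows from (5.10).

Finally, let $\epsilon_n:=\sup\{|m(s)-c|:s\ge\frac14\log n\}$, which decreases to $0$. Choose $k\to\infty$ with increments $0$ or $1$, so slowly that eventually $k\le\sqrt n$ and $k\epsilon_n\le1$. This sequence is regular and satisfies
$$\sqrt k\{m(A)-c\}\overset{\mathbf p}{\to}0.\tag{5.11}$$
For it, $\sqrt k(\widehat\gamma_1-c)=O_{\mathbf p}(1)$.

#### 5.3.3. Necessity

Let $\sqrt k(\widehat\gamma_1-c)=O_{\mathbf p}(1)$ with $k$ regular. By Section 5.2, $m(s)\to c$ and (5.3) holds, so (5.8) is available. Also (5.4) holds with $\epsilon_n=k^{-1/2}$. By Lemma 6.2, it suffices to prove that $p_*>1/2$.

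*Step 1: a conditional variance is bounded.* Let $\mathcal H$ be generated by $A$ and the observations above $W$. The middle term on the right of (5.8) is $\mathcal H$-measurable, and $f_T=-L(A,T)$ on $\{y>T\}$. Given $\mathcal H$, the observations in $(A,W]$ are independent and identically distributed, and their number is $k(1-e^{-T}+o_{\mathbf p}(1))$.

Thus $\sqrt k(\widehat\gamma_1-c)$ is the sum of an $\mathcal H$-measurable variable, an $o_{\mathbf p}(1)$ term, and a conditionally centered, normalized sum $\Sigma_n$ of bounded, conditionally independent variables. The conditional variance of $\Sigma_n$ is $c^2U(a_n,T)+o_{\mathbf p}(1)$, where
$$U(a,T):=V(a,T)-\frac{L(a,T)^2}{e^T-1}.$$
Indeed, given $A=a$, $U(a,T)$ is the variance of $f_T-\mathbf E[f_T\mid\mathbf 1\{y>T\}]$.

Choose $K$ such that $\mathbf P(\sqrt k|\widehat\gamma_1-c|\le K)\ge3/4$ for all large $n$. With probability at least $3/4-o(1)$, $\Sigma_n$ then lies in an $\mathcal H$-measurable interval of length $2K+2$. If $U(a_n,T)\to u>0$ along a subsequence, the Berry-Esseen theorem, applied conditionally, gives
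$$\frac34\le\frac{2K+2}{c\sqrt{2\pi u}}.$$
Using (5.5), we conclude that $\limsup_{a\to\infty}U(a,T)\le C_0$, with $C_0$ independent of $T$.

*Step 2: the variance is bounded.* Fix $T_0>0$. For $T>T_0$, the Cauchy-Schwarz inequality applied to $f_{T_0}$ and $f_T-\mathbf E[f_T\mid\mathbf 1\{y>T\}]$ gives
$$V(a,T_0)-\frac{L(a,T_0)L(a,T)}{e^T-1}\le\sqrt{V(a,T_0)\,U(a,T)}.$$
We have $L(a,T_0)\le e^{T_0}$ and
$$\sum_{T=1}^\infty e^{-T}L(a,T)\le2\int_0^\infty e^{-\Pi_a}d\Pi_a\le2.$$
Hence, for each $a$, the subtracted term is at most $1$ for one of the first $\lceil4e^{T_0}\rceil$ integers $T>T_0$. Step 1 applies to these finitely many values of $T$. With $C_1:=C_0+3$, and renaming $T_0$, we obtain
$$V(a,T)\le C_1\quad\text{for every }T\text{ and all }a\ge a_0(T).\tag{5.12}$$

*Step 3: the increments $d_j:=\Pi(j+1)-\Pi(j)$ do not tend to zero.* Suppose that they do, and put $q_j:=Q(j+1)-Q(j)$. Then $\Pi(j+1)-\Pi(\alpha_j)=o(\ell_j)$. For large $j$, (5.4) gives
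$$q_j\le e^{-\ell_j/2+o(\ell_j)}\max_{\alpha_j-1<i<j}q_i\le e^{-(\ell_j+1)/4}\max_{\alpha_j-1<i<j}q_i.$$
Hence $e^{j/4}q_j\le\max_{1\le i<j}e^{i/4}q_i$ for large $j$, so $q_j=O(e^{-j/4})$. Then $Q$ is bounded, which contradicts Lemma 6.2(i).

*Step 4: $\phi$ decays exponentially.* Choose $\eta\in(0,1/4]$ such that $d_j\ge\eta$ for infinitely many integers $j$, and call these integers *good*. Since $\log\phi$ is $1$-Lipschitz, a good $j$ satisfies
$$\int_j^{j+1}\phi\,d\Pi\ge\eta\,\phi(j)/e.$$
Fix an integer $T_1$ with $\eta e^{T_1/2-1}>C_1$. Suppose that $j$ is good and none of $j-T_1,\dots,j-1$ is. Then $\phi(j)\ge e^{T_1/2}\phi(j-T_1)$, so $V(j-T_1,T_1+1)>C_1$. By (5.12), this is impossible for large $j$.

Large consecutive good integers therefore differ by at most $T_1$. For all large $s$,
$$\phi(s)\le\frac{e^{T_1+1}}\eta\int_s^{s+T_1+1}\phi\,d\Pi.$$
Combined with (5.12), this gives a constant $C_2$, independent of $T$, such that for all $a\ge a_1(T)$,
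$$\sup_{0\le y\le T}\phi(a+y)\le C_2\phi(a),\qquad\int_a^{a+T}\phi(s)\,ds\le C_2\phi(a).$$
It follows that
$$T\phi(a+T)\le C_2\int_a^{a+T}\phi(s)\,ds\le C_2^2\phi(a).$$
For $T=2C_2^2$, we get $\phi(a+T)\le\phi(a)/2$ for all large $a$. This says that $\Pi(a+T)-\Pi(a)\ge(T+\log2)/2$. Hence $p_*>1/2$. $\square$

### 5.4. Proof of Theorem 2.1

Whenever $p_*>1/2$, integration of $d\phi=\phi\,(ds-2\,d\Pi)$ gives
$$2V(a)-1=\frac1{\phi(a)}\int_a^\infty\phi(s)\,ds.\tag{5.13}$$

Assume (b). By Lemma 6.2, $\Pi_a(y)\to py$ with $p=p_*=1/(1+bc)>1/2$. Dominated convergence in (5.13) gives $V(a)\to p/(2p-1)=1/(1-bc)$. For a regular sequence satisfying (5.11), assertion (a) follows from (5.10).

Assume (a), and let $\psi$ be the characteristic function of the limit. By Theorem 2.2 and Lemma 6.2, $m(s)\to c$ and $p_*>1/2$. Then (5.10) gives
$$\mathbf E\,e^{i\tau\sqrt k\{m(A)-c\}}-\psi(\tau)e^{\tau^2c^2V(a_n)/2}\to0.\tag{5.14}$$
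Let $v$ be any limit point of $V$ at infinity, and let $a\to\infty$ along a sequence with $V(a)\to v$. We must exclude the possibility that the random centering $m(A)$ compensates for oscillations of $V$. We do so by comparing nearby sample sizes.

*Step 1: choice of the sample sizes.* Put $\kappa(a):=n(a)e^{-a}$. By (5.5), $\kappa(a)\sim k_{n(a)}\to\infty$. Let
$$\eta:=\kappa(a)^{-1/4},\qquad u_0:=a,\qquad u_{j+1}:=u_j+\kappa(u_j)^{-1/2}.$$
As long as $n(u_{j+1})>e^{2\eta}n(u_j)$, induction gives
$$\kappa(u_{j+1})\ge e^\eta\kappa(u_j),\qquad u_{j+1}-a\le\eta^2\sum_{i\ge0}e^{-i\eta/2}=O(\eta).$$
This cannot continue forever, since $n(\cdot)$ is bounded on bounded sets. Let $u:=u_j$ for the first $j$ with $n(u_{j+1})\le e^{2\eta}n(u_j)$, and write $\kappa:=\kappa(u)$. Then $u-a\to0$.

Fix $y\in[0,1]$ and take $n=n(u+y/\sqrt\kappa)$. As $n(\cdot)$ is nondecreasing, we have $k_n\sim\kappa$. By (5.1) and (5.5),
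$$V(a_n)\to v,\qquad\sqrt\kappa(A-u)\overset{\mathcal D}{\to}\zeta+y,\tag{5.15}$$
where $\zeta$ is standard normal.

*Step 2: the centering is asymptotically constant.* Put
$$g_u(x):=\sqrt\kappa\{m(u+x/\sqrt\kappa)-c\}.$$
For large $s$, we have $dm\le m\,d\Pi\le2c\,ds$. So $g_u(x)-2cx$ is nonincreasing on $[-\sqrt\kappa,\infty)$. By Helly's theorem, we may pass to a subsequence and find a function $g$, with values in $[-\infty,\infty]$, such that $g_u(x_u)\to g(x)$ whenever $x_u\to x$, for all $x$ outside a countable set.

By (5.15), $\sqrt k\{m(A)-c\}$ converges in law to $g(\zeta+y)$ on the extended line. By (5.14), its characteristic function tends to
$$\chi(\tau):=\psi(\tau)e^{\tau^2c^2v/2},$$
which is continuous and does not depend on $y$. Lévy's continuity theorem shows that $g$ is finite almost everywhere and that
$$\mathbf E\,e^{i\tau g(\zeta+y)}=\chi(\tau),\qquad0\le y\le1.$$
The family $\{\mathcal N(y,1):0\le y\le1\}$ is complete. Hence, for each $\tau$, $e^{i\tau g}=\chi(\tau)$ almost everywhere. Thus $|\chi|\equiv1$, and $\chi$ is the characteristic function of a constant. The limit law in (a) is therefore normal with variance $c^2v$.

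*Step 3: conclusion.* The limit law determines $v$, so $V(a)\to v\ge1$ as $a\to\infty$. Let $I(a):=\int_a^\infty\phi(s)\,ds$. By (5.13), $I(a)\sim(2v-1)\phi(a)$, and so $(\log I)'(a)\to-1/(2v-1)$. It follows that
$$\phi(a+y)/\phi(a)\to e^{-y/(2v-1)}.$$
Equivalently, $\Pi_a(y)\to py$ with $p=v/(2v-1)\in(1/2,1]$. By Lemma 6.2, $\overline G\in RV_{-b}$ with $bc=1/p-1=1-1/v$. This gives (b) and $v=1/(1-bc)$. $\square$

## Concluding notes

Each of the three properties studied here forces $\overline F\in RV_{-1/c}$, and they are distinguished by the censoring tail alone. Consistency along all intermediate sequences corresponds to $\beta<\infty$. The rate $\sqrt k$ along some regular sequence corresponds to $\beta<1/c$. A limit law at that rate corresponds to the regular variation of $\overline G$ together with $\beta<1/c$. The converses start from the effect of moving the largest observation. The variants mentioned in Remark 3.1 do not depend on the position of that observation when it is censored, so they would need a different argument.

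## 6. Appendix

Let $\Omega_K:=\{R(s)\ge ne^{-s}/K\text{ for all }s\le B\}$. The linear lower bound for the uniform empirical distribution function (Shorack and Wellner, 1986, p. 415) says that $\inf_n\mathbf P(\Omega_K)\to1$ as $K\to\infty$. Put
$$\rho(t):=\sup_{0\le u\le v\le t\wedge B}\big|\log\{\widehat S(u,v)/S(u,v)\}\big|.$$

**Lemma 6.1.** *For all $n$ and $t$, $\mathbf E[\rho(t)\mathbf 1_{\Omega_K}]\le C_K(e^t/n)^{1/2}$. Consequently $\rho(B)$ and $\int_0^B\rho(t)\,dt$ are $O_{\mathbf p}(1)$, and $\rho(\log n-\omega_n)\overset{\mathbf p}{\to}0$ whenever $\omega_n\to\infty$. For intermediate $k$ and fixed $T$, $\rho(A+T)=O_{\mathbf p}(k^{-1/2})$.*

*Proof.* The largest observation does not enter the products that define $\rho$. For $j\ge2$, we have $|\log(1-\theta(j))+1/j|\le j^{-2}$. Hence
$$\rho(t)\le2\sup_{v\le t\wedge B}\Big|\int_0^v\frac{dM}R\Big|+\frac1{R(t\wedge B)}.$$
On $\Omega_K$, the last term is at most $R(t\wedge B)^{-1/2}\le(Ke^t/n)^{1/2}$. On the same event, the integral coincides with the martingale
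$$\int_0^v\mathbf 1\{R(s)\ge ne^{-s}/K\}\frac{dM(s)}{R(s)},$$
whose second moment at $v=t$ is at most $Ke^t/n$. Doob's inequality gives the bound. The consequences follow from Markov's inequality and (5.1). $\square$

**Lemma 6.2.** *(i) We have $m(s)\to c$ if and only if $Q$ is unbounded and $\overline F\in RV_{-1/c}$.*

*(ii) In that case, $p_*=1/(1+c\beta)$. Moreover, for $0\le b<\infty$, $\overline G\in RV_{-b}$ if and only if $\Pi(s+y)-\Pi(s)\to y/(1+bc)$ for every $y>0$.*

*Proof.* (i) If $Q$ is bounded, then $m(s)\le Q(\infty)-Q(s)\to0$. Otherwise, $m(s+)\le e_F(z)\le m(s)$ whenever $Q(s)\le\log z\le Q(s+)$. Hence $m(s)\to c$ if and only if $e_F(z)\to c$. By Karamata's theorem and its converse (de Haan and Ferreira, 2006, Theorem 1.2.2), this is equivalent to $\overline F\in RV_{-1/c}$.

(ii) We have
$$Q(t)-Q(s)=\int_s^tm\,d\Pi+m(s)-m(t).$$
In particular, the jumps of $Q$ tend to zero. For $x\ge1$, set $s=-\log\overline H(z)$, $t=-\log\overline H(zx)$ and $\Delta=\Pi(t)-\Pi(s)$. Every pair $0<s\le t$ arises in this way. As $z\to\infty$, uniformly in $x\ge1$,
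$$\log x=(c+o(1))\Delta+o(1),\qquad\log\{\overline G(z)/\overline G(zx)\}=t-s-\Delta.$$
If $b>\beta$, these relations give $t-s\le(1+b(c+\epsilon))\Delta+O(1)$ for every $\epsilon>0$. If $0<r<p_*$, they give
$$\log\{\overline G(z)/\overline G(zx)\}\le\frac{1/r-1}{c-\epsilon}\log x+O(1)$$
for every $\epsilon\in(0,c)$. Together these prove that $p_*=1/(1+c\beta)$.

If $\Pi(s+y)-\Pi(s)\to y/(1+bc)$ for all $y$, then for fixed $x$ we have $\Delta\to c^{-1}\log x$ and, by monotonicity, $t-s\to(1+bc)c^{-1}\log x$. Hence $\overline G\in RV_{-b}$. Conversely, if $\overline G\in RV_{-b}$, then $\overline H\in RV_{-b-1/c}$. So $Q(s+y)-Q(s)\to cy/(1+bc)$, which gives the stated limit for $\Pi$. $\square$

**Lemma 6.3.** *Let $k$ be intermediate. If $m(s)\to c$ and (5.3) holds, then $\widehat m(A+T)\overset{\mathbf p}{\to}c$ for every fixed $T\ge0$.*

*Proof.* Put $W:=A+T$, $\omega_n:=\frac12\{\Pi(\log n)-\Pi(a_n)\}$ and $b_n:=\log n-\omega_n$. Then $\Pi(b_n)-\Pi(a_n)\ge\omega_n\to\infty$. Thus $\mathbf P(W<b_n<B)\to1$ and $S(W,b_n)\overset{\mathbf p}{\to}0$. Splitting the integral at $b_n$ and using Lemma 6.1, we get
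$$\widehat m(W)=(1+o_{\mathbf p}(1))\,m(W,b_n)+O_{\mathbf p}(1)\,S(W,b_n)m(b_n).$$
The result follows from (5.2). $\square$

**Lemma 6.4.** *Let $k$ be intermediate, and suppose that $\widehat\gamma_1-c=O_{\mathbf p}(\epsilon_n)$ for some positive $\epsilon_n\to0$. Then, for every $K>0$:*

*(i) $e^{\Pi(a_n)}\mu[\log n-K,\log n+K)=O(\epsilon_n)$;*

*(ii) $m(u,v)\to c$ uniformly in $|u-a_n|\le K/\sqrt k$ and $|v-\log n|\le K$.*

*In particular, (ii) holds whenever $\widehat\gamma_1\overset{\mathbf p}{\to}c$.*

*Proof.* (i) Let $\mathcal G$ be generated by the $n-1$ smallest order statistics and their indicators. The spacing $B-\xi_{n-1:n}$ is standard exponential and independent of $\mathcal G$. By (1.1), both $w_1=\widehat S(A,B)$ and $\widehat\gamma_1-w_1Q(B)$ are $\mathcal G$-measurable. Replace the top spacing by an independent copy, and call the new maximum $B'$. The new estimator has the same law as $\widehat\gamma_1$, so
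$$w_1\{Q(B')-Q(B)\}=O_{\mathbf p}(\epsilon_n).$$

The event $\{-K-2\le\xi_{n-1:n}-\log n\le-K-1\}$ has probability bounded away from zero. Hence so does the event
$$\{B\le\log n-K,\ B'\ge\log n+K\}.$$
By Lemma 6.1 and (5.1), $S(a_n,\log n)/w_1=O_{\mathbf p}(1)$. Therefore the deterministic quantity
$$S(a_n,\log n)\{Q(\log n+K)-Q(\log n-K)\}$$
is $O(\epsilon_n)$. Since $\Pi$ is $1$-Lipschitz, (i) follows.

(ii) By (i), we can choose $\omega_n\to\infty$, with $\omega_n\le\frac12\log k$, such that
$$e^{\Pi(a_n)}\mu[\log n-\omega_n,\log n+\omega_n)\to0.$$
Put $\Psi_n(u):=e^{\Pi(a_n)}\mu[u,\log n-\omega_n)$. Lemma 6.1 and (5.1) give
$$\widehat\gamma_1=(1+o_{\mathbf p}(1))\Psi_n(A)+o_{\mathbf p}(1),$$
so $\Psi_n(A)\overset{\mathbf p}{\to}c$.

We remove the random threshold by monotonicity, as in the proof of Mason's theorem. The function $\Psi_n$ is nonincreasing. By (5.1), each of the events $\{A\le a_n-K/\sqrt k\}$ and $\{A\ge a_n+K/\sqrt k\}$ has probability bounded away from zero. Hence $\Psi_n(u)\to c$ uniformly in $|u-a_n|\le K/\sqrt k$. On the range considered in (ii), $m(u,v)=(1+o(1))\Psi_n(u)+o(1)$ uniformly, which completes the proof. $\square$

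## References

Beirlant, J., Worms, J. and Worms, R., 2019. Estimation of the extreme value index in a censorship framework: asymptotic and finite sample behavior. *J. Statist. Plann. Inference* **202**, 31-56.

Bingham, N.H., Goldie, C.M. and Teugels, J.L., 1987. *Regular Variation.* Cambridge University Press.

Bladt, M. and Øhlenschlæger, C., 2024. Censored and extreme losses: functional convergence and applications to tail goodness-of-fit. arXiv:2408.05862.

Bladt, M. and Rodionov, I., 2023. Censored extreme value estimation. arXiv:2312.10499.

Brahimi, B., Meraghni, D. and Necir, A., 2015. Nelson-Aalen tail product-limit process and extreme value index estimation under random censorship. arXiv:1502.03955.

Csörgő, S. and Viharos, L., 1995. On the asymptotic normality of Hill's estimator. *Math. Proc. Cambridge Philos. Soc.* **118**, 375-382.

Einmahl, J.H.J., Fils-Villetard, A. and Guillou, A., 2008. Statistics of extremes under random censoring. *Bernoulli* **14**, 207-227.

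Geluk, J., de Haan, L., Resnick, S. and Stărică, C., 1997. Second-order regular variation, convolution and the central limit theorem. *Stochastic Process. Appl.* **69**, 139-159.

Gill, R.D., 1983. Large sample behaviour of the product-limit estimator on the whole line. *Ann. Statist.* **11**, 49-58.

de Haan, L. and Ferreira, A., 2006. *Extreme Value Theory: An Introduction.* Springer.

Hill, B.M., 1975. A simple general approach to inference about the tail of a distribution. *Ann. Statist.* **3**, 1163-1174.

Mason, D.M., 1982. Laws of large numbers for sums of extreme values. *Ann. Probab.* **10**, 754-764.

Necir, A., Guesmia, N.E. and Meraghni, D., 2026. Weighted and truncated tail index estimation under random censoring: a unified full-range framework. arXiv:2605.13650.

Shorack, G.R. and Wellner, J.A., 1986. *Empirical Processes with Applications to Statistics.* Wiley.

Worms, J. and Worms, R., 2014. New estimators of the extreme value index under random right censoring, for heavy-tailed distributions. *Extremes* **17**, 337-358.
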